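\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage[section]{algorithm}
\usepackage{amsmath,amsthm,amssymb,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Classical free-fermion sampling with fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a classical method for sampling the measurement outcomes of any fermionic Gaussian state, including any subspace state, and obtain three results on the speedups that these states can provide. First, a matchgate circuit with $m$ gates on $n$ qubits, whose output bits are each flipped with probability $\eta\geq 0$, can be sampled in time $\tO((n+m)\min(n,1/\eta))$ with $\tO(n)$ working memory. The speedup of such a circuit is thus at most quadratic, and under any constant readout noise it is at most polylogarithmic. Second, noiseless determinant sampling for a dense $n\times d$ matrix takes $\tO(nd^{1+\epsilon})$ operations per sample when polynomially many samples are drawn. This nearly matches the $O(nd)$ gates of the quantum algorithm of Kerenidis and Prakash, whatever the exponent of matrix multiplication. Third, the overhead $\min(n,1/\eta)$ is optimal up to logarithmic factors for black box simulation.

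The main tool represents a weakly measured Gaussian state, up to negligible error, as a mixture of nonsymmetric determinantal distributions. Each of these is sampled by finding the fixed point of a random piecewise linear contraction. A complete sample costs polylogarithmically many linear systems, and no determinant, Pfaffian or conditional probability is computed.
\end{abstract}

\section{Introduction}

A quantum speedup in machine learning is measured against the best classical algorithm with the same access to the data, and that algorithm is often found later. The quantum recommendation system \cite{KP17} and its classical counterpart by Tang \cite{T19} are the best known example. Since then much attention has gone to polynomial speedups. Their degree matters, as resource estimates indicate that a quadratic speedup is unlikely to pay for error correction on early fault tolerant machines \cite{B21}.

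Kerenidis and Prakash \cite{KP22} proposed an approach that needs neither quantum random access memory nor a low rank assumption. A matrix $X\in\R^{n\times d}$ with orthonormal columns is encoded by the subspace state $\ket{Col(X)}=\sum_{|S|=d}\det(X_S)\ket{S}$, where $X_S$ consists of the rows in $S$. The state is prepared with $O(nd)$ gates, and measuring it solves the determinant sampling problem $\Pr[S]=\det(X_S)^2$. They compared this with a classical cost of $O(d^3)$ per sample \cite{DCMW19}. They also noted that the gap becomes cubic when $X$ is part of a product of $O(n\log n)$ Givens rotations, and asked whether classical algorithms can exploit this structure. Quantum samplers for determinantal and Pfaffian point processes were developed further in \cite{BFF24,FB25}.

The Givens circuits that prepare subspace states are matchgate circuits, and the states belong to the larger family of fermionic Gaussian states. Polynomial time simulations for this family have long been known \cite{V02,TD02,Br05}. They form the $2n\times 2n$ covariance matrix at a cost of $O(n)$ per gate and then measure the qubits one at a time. Each measurement is a step of Gaussian elimination, so sampling takes $O(n^3)$ operations, or about $n^{\omega}$ in blocked form. Here $\omega$ is the matrix multiplication exponent, for which a recent preprint gives $\omega\leq 9/4$ \cite{OAI26}. Standard samplers for determinantal and Pfaffian point processes also work by elimination \cite{HKPV06,EJS26}. For determinant sampling, Anari, Liu and Vuong \cite{ALV22} reach $\tO(d^{\omega})$ operations per sample after preprocessing. They suggest that this may be optimal, since it is the cost of computing the probability of the output. These bounds leave room for a free-fermion speedup that is more than quadratic.

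In this paper we show that matchgate circuits have no such speedup, and we determine how the remaining speedup decays with readout noise. The distributions to be sampled are the following.

\begin{defn}\label{def:cov}
A covariance matrix is a real antisymmetric $2n\times 2n$ matrix $\Omega$ with $\norm{\Omega}\leq 1$. For $T\subseteq[n]$ let $\Omega_T$ be its principal submatrix on the indices $\{2i-1,2i: i\in T\}$. The generating polynomial and the outcome distribution of $\Omega$ are
\[
F_\Omega(a)=\sum_{T\subseteq [n]}\Pf(\Omega_T)\prod_{i\in T}a_i,
\qquad
p_\Omega(x)=2^{-n}F_\Omega(x)\quad\text{for } x\in\{\pm1\}^n .
\]
\end{defn}

\noindent Measuring a Gaussian state in the standard basis gives $p_\Omega$. \emph{Readout noise} $\eta\in[0,1/2]$ flips every output bit independently with probability $\eta$. Throughout, the error $\delta\leq 1/2$ of a sampler is its total variation distance from the target, and $\tO$ hides powers of $\log(n/\delta)$. Our first and main result uses $\Omega$ only through its products with vectors.

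\begin{theorem}\label{thm:intro1}
For every covariance matrix $\Omega$, the distribution $p_\Omega$ with readout noise $\eta$ can be sampled using $\tO(\min(n,1/\eta))$ products with $\Omega$, $O(n)$ further operations per product, and $\tO(n)$ working memory. In particular, a matchgate circuit with $m$ gates can be sampled in time $\tO((n+m)\min(n,1/\eta))$.
\end{theorem}

\noindent For $\eta=0$ the time is quadratic in the size of the circuit. Products of $O(n\log n)$ Givens rotations are sampled in time $\tO(n^2)$, which answers the question of \cite{KP22}. For any constant $\eta>0$ the time is nearly linear, and the parallel time is within a polylogarithmic factor of the circuit depth. No assumption is made on the geometry, depth or randomness of the circuit.

The second result concerns dense matrices without noise. Independent runs of the sampler multiply by the same matrix, so their products can be computed together by rectangular matrix multiplication.

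\begin{theorem}\label{thm:intro2}
For every $\epsilon>0$, a sufficiently large polynomial number of independent samples can be generated with $\tO(nd^{1+\epsilon})$ operations per sample from the determinant distribution of any $X\in\R^{n\times d}$ with orthonormal columns, and with $\tO(n^{2+\epsilon})$ operations per sample from any $p_\Omega$.
\end{theorem}

\noindent For $n=O(d)$ the exponent per sample is therefore at most $2$. Unless $\omega=2$, the $d^\omega$ bound of \cite{ALV22} is not optimal in this regime. Table \ref{tab} collects the comparisons.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Task} & \textbf{Quantum circuit} & \textbf{Elimination} & \textbf{This work}\\
\hline
Matchgate circuit, readout noise $\eta$ & $n+m$ & $nm+n^\omega$ & $(n+m)/\eta$\\
Matchgate circuit, no noise & $n+m$ & $nm+n^\omega$ & $n(n+m)$\\
Dense $X$, readout noise $\eta$ & $nd$ & $nd+d^\omega$ & $nd/\eta$\\
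Dense $X$, no noise, amortized & $nd$ & $d^\omega$ & $nd^{1+\epsilon}$\\
\hline
\end{tabular}
\caption{Operations per sample, without logarithmic factors. The last two rows are determinant sampling for a matrix with orthonormal columns.}\label{tab}
\end{table}

The third result shows that the remaining speedup is real in the black box model. A quantum computer samples by running the Givens circuit for an orthogonal matrix $U$ once. A classical computer can run the same sequence of rotations on a vector, and we ask how often it has to do so.

\begin{theorem}\label{thm:intro3}
A classical algorithm that accesses an orthogonal $n\times n$ matrix $U$ through products with $U$ and $U^T$, and samples the subspace state of $d$ of its columns with readout noise $\eta$ and any fixed error $\delta<1$, needs a number of products at least of order $\min(d,n-d,1/\eta)$.
\end{theorem}

The sampler is built in three steps. The first realizes a determinant as the Jacobian of a map that is easy to invert. Absorbing a fermion determinant into a change of variables is the idea of the Nicolai map \cite{N80}; related constructions are the zonotope sampler \cite{GBV17} and invertible residual networks \cite{BGCDJ19}. The second step overcomes the main obstacle, which is that $F_\Omega$ is only the square root of a determinant. We replace the square root by a polynomial, a device familiar from lattice field theory \cite{L94}, and show that the multilinear part of the resulting determinant is a mixture of distributions covered by the first step. Its accuracy is proved by a contraction argument in the style of Asano \cite{A70} and by Barvinok's interpolation method \cite{Ba16}. This simulates a weak measurement of all qubits at once. The third step repeats weak measurements until every bit is decided. It is a discrete form of stochastic localization \cite{E13}, which was applied to determinantal sampling in \cite{AHLVXY23}.

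We count arithmetic operations on real numbers, as in \cite{KP22}. The bounds proportional to $1/\eta$ need only logarithmically many bits per number. The noiseless bounds use the finite termination of conjugate gradients, and Section \ref{sec:main} gives the cost of avoiding this. Our results do not cover non-Gaussian inputs or adaptive intermediate measurements.

Section \ref{sec:gauss} recalls Gaussian states and weak measurements. Section \ref{sec:fix} gives the fixed point sampler, and Section \ref{sec:mix} reduces Pfaffians to determinants. These tools are applied to matchgate circuits in Section \ref{sec:main} and to determinant sampling in Section \ref{sec:det}. The lower bound is proved in Section \ref{sec:lb}.

\section{Gaussian states}\label{sec:gauss}

This section relates Definition \ref{def:cov} to quantum circuits and records the two properties of $p_\Omega$ that we use: its generating polynomial squares to a determinant, and it keeps its form after a weak measurement. These facts are standard \cite{TD02,Br05}, and we prove them in the form needed later.

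\subsection{The generating polynomial}

Let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For $a\in\C^n$ let $D(a)$ be the block diagonal matrix with blocks $a_iJ^T$.

\begin{claim}\label{cl:basic}
Let $\Omega$ be a covariance matrix.
\begin{enumerate}
\item $F_\Omega(a)^2=\det(I+D(a)\Omega)$. In particular $F_\Omega(a)\neq0$ if all $|a_i|<1$.
\item $p_\Omega$ is a probability distribution, and $F_\Omega(a)=\E_{x\sim p_\Omega}\prod_i(1+a_ix_i)$.
\item Readout noise $\eta$ turns $p_\Omega$ into $p_{(1-2\eta)\Omega}$.
\end{enumerate}
\end{claim}
\begin{proof}
If all $a_i$ are nonzero, expanding the Pfaffian gives $\Pf(D(a)^{-1}+\Omega)=F_\Omega(a)/\prod_i a_i$. Squaring proves the polynomial identity in part 1, and the determinant is nonzero when $\norm{D(a)\Omega}<1$. For $x\in\{\pm1\}^n$ the real function $F_\Omega(tx)$ equals $1$ at $t=0$ and has no zero in $[0,1)$, so $F_\Omega(x)\geq0$. Orthogonality of the monomials on $\{\pm1\}^n$ shows that $\sum_x p_\Omega(x)\prod_{i\in T}x_i=\Pf(\Omega_T)$, which gives part 2. Noise multiplies this moment by $(1-2\eta)^{|T|}$, which gives part 3.
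\end{proof}

\subsection{Matchgate circuits and subspace states}

The Majorana operators on $n$ qubits are $c_{2i-1}=\sigma_z^{\otimes(i-1)}\otimes\sigma_x\otimes I$ and $c_{2i}=\sigma_z^{\otimes(i-1)}\otimes\sigma_y\otimes I$. A state $\varrho$ has covariance matrix $\Omega_{jl}=-\mathrm{i}\Tr(\varrho\,c_jc_l)$ for $j\neq l$. We record a measurement by the eigenvalues $x_i$ of the operators $\sigma_z$. For a Gaussian state, Wick's theorem \cite{Br05} says that $\E\prod_{i\in T}x_i=\Pf(\Omega_T)$, so the outcome has distribution $p_\Omega$.

A \emph{matchgate circuit} applies $m$ gates of the form $\exp(\phi\, c_jc_l/2)$ to a standard basis state. The indices $j\neq l$ are arbitrary. A nearest neighbor matchgate and an $FBS$ gate of \cite{KP22} are each products of $O(1)$ such gates, up to a phase. The output is Gaussian with covariance matrix $O\Omega_0O^T$, where $\Omega_0$ is block diagonal with blocks $\pm J$ and $O$ is a product of $m$ Givens rotations \cite{TD02,Br05}. A product with this covariance matrix therefore takes $O(n+m)$ operations, and the matrix need not be formed.

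For a subspace state we identify $S$ with the vector that has $x_i=-1$ exactly when $i\in S$. The determinant distribution satisfies $\Pr[T\subseteq S]=\det((XX^T)_{TT})$ \cite{HKPV06}. Expanding $\prod_{i\in T}x_i$ shows that its moments are the principal minors of $I-2XX^T$. Since $\Pf(C\otimes J)=\det(C)$ for symmetric $C$, the determinant distribution is $p_\Omega$ for
\begin{equation}\label{eq:slater}
\Omega=(I-2XX^T)\otimes J .
\end{equation}

\subsection{Weak measurements}

A weak measurement of strength $\gamma$ reports, independently for each $i$, a sign $y_i$ with probability $(1+\gamma x_iy_i)/2$. If $x\sim p_\Omega$ then $y\sim p_{\gamma\Omega}$, by Claim \ref{cl:basic}. Conditioning on such reports multiplies the distribution of $x$ by one factor per coordinate. The next lemma describes the result.

\begin{lemma}\label{lem:tilt}
Let $b\in(-1,1)^n$, let $D=D(b)$, and let $\Lambda$ be block diagonal with blocks $\sqrt{1-b_i^2}\,I_2$. Then
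\begin{equation}\label{eq:tilt}
\Omega_b=D^T+\Lambda\,\Omega\,(I+D\Omega)^{-1}\Lambda
\end{equation}
is a covariance matrix, and $p_{\Omega_b}(x)$ is proportional to $p_\Omega(x)\prod_i(1+b_ix_i)$.
\end{lemma}
\begin{proof}
The transpose of $\Omega(I+D\Omega)^{-1}$ is $-(I+\Omega D)^{-1}\Omega=-\Omega(I+D\Omega)^{-1}$, so $\Omega_b$ is antisymmetric. Given $v$, put $u=(I+D\Omega)^{-1}\Lambda v$. As $D^T=-D$,
\[
\begin{pmatrix}u\\ \Omega_bv\end{pmatrix}=\begin{pmatrix}\Lambda&D^T\\ D^T&\Lambda\end{pmatrix}\begin{pmatrix}v\\ \Omega u\end{pmatrix}.
\]
The square matrix is orthogonal, because $\Lambda$ commutes with $D$ and $\Lambda^2+DD^T=I$. Hence $\norm{\Omega_bv}^2=\norm{v}^2+\norm{\Omega u}^2-\norm{u}^2\leq\norm{v}^2$.

Let $F'(a)$ be the expectation of $\prod_i(1+a_ix_i)$ under the reweighted distribution. We have $(1+a_ix_i)(1+b_ix_i)=(1+a_ib_i)+(a_i+b_i)x_i$, and $D(a)D^T$ has blocks $a_ib_iI_2$. Claim \ref{cl:basic}, applied at the point with coordinates $(a_i+b_i)/(1+a_ib_i)$, gives
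\[
F'(a)^2=\frac{\det\big(I+D(a)D^T+(D(a)+D)\Omega\big)}{\det(I+D\Omega)}
=\det\big(I+D(a)(D^T+\Omega)(I+D\Omega)^{-1}\big).
\]
From $D^T+\Omega=D^T(I+D\Omega)+\Lambda^2\Omega$ we get $(D^T+\Omega)(I+D\Omega)^{-1}=\Lambda\Omega_b\Lambda^{-1}$. Since $\Lambda$ commutes with $D(a)$, it follows that $F'(a)^2=F_{\Omega_b}(a)^2$. Both polynomials have constant term $1$, so they are equal, and the two distributions have the same moments.
\end{proof}

\noindent A product with $\Omega_b$ thus costs one linear system in $I+D\Omega$, however many weak measurements have contributed to $b$.

\section{Determinants and fixed points}\label{sec:fix}

We first sample a family of distributions given by determinants. The matrix is allowed to be nonsymmetric, which will be essential in the next section.

\begin{defn}
For $C\in\R^{n\times n}$ with $\norm{C}<1$ and $x\in\{\pm1\}^n$, let $q_C(x)=2^{-n}\det(I+C\diag(x))$.
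\end{defn}

\noindent The determinant is positive because $\norm{C}<1$. It is multilinear in $x$ with constant term $1$, so $q_C$ is a probability distribution.

Let $f(t)$ be the distance from $t\in\R$ to the nearest even integer, applied to vectors coordinatewise. Its slope at a noninteger $t$ is $(-1)^{\lfloor t\rfloor}$. The map $\Phi(z)=z+Cf(z)$ is affine on each unit cube of the integer grid, and on a cube with slopes $x$ it multiplies volume by $\det(I+C\diag(x))$. The preimage of a uniformly random point therefore favors each pattern of slopes by exactly the desired factor.

\begin{algorithm}[H]
\caption{Fixed point sampling.}\label{alg:fix}
\begin{algorithmic}[1]
\REQUIRE Products with $C\in\R^{n\times n}$, a bound $\norm{C}\leq\rho<1$, and an error $\delta$.
\ENSURE A sample within distance $\delta$ of $q_C$.
\STATE Set $w=\lceil\sqrt n\,\rceil$ and $R=\lceil 4nw/\delta\rceil$. Draw $g$ uniformly from $[0,2R]^n$ and set $z=g$.
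\STATE Repeat $\lceil(1-\rho)^{-1}\ln(8n^{3/2}/\delta)\rceil$ times: $z\leftarrow g-Cf(z)$.
\STATE Output $x_i=(-1)^{\lfloor z_i\rfloor}$ for $i\in[n]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fix}
Algorithm \ref{alg:fix} samples $q_C$ with error at most $\delta$. This remains true if each product with $C$ is computed with Euclidean error at most $(1-\rho)\delta/(8n)$.
\end{theorem}
\begin{proof}
For every $g$ the map $z\mapsto g-Cf(z)$ is a contraction with constant $\rho$. Hence $\Phi$ is a bijection of $\R^n$, and the fixed point is $z^*=\Phi^{-1}(g)$. Since $\norm{Cf(z)}\leq\sqrt n$, the box $Q=[2w,2R-2w]^n$ is mapped by $\Phi$ into $[0,2R]^n$. On a unit cube in $Q$ with slopes $x$, the density of $z^*$ is therefore the constant $(2R)^{-n}\det(I+C\diag(x))$. For each $x$ there are $(R-2w)^n$ such cubes, so
\[
\Pr[z^*\in Q\text{ and $z^*$ has slopes }x]=(1-2w/R)^n\,q_C(x).
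\]
Thus $z^*\in Q$ with probability at least $1-\delta/2$. Conditioned on this event, its slopes have distribution exactly $q_C$ and its fractional parts are uniform. The conditional probability that some coordinate is within $\delta/(4n)$ of an integer is at most $\delta/2$.

After $j$ iterations, allowing for inexact products, $\norm{z-z^*}\leq\rho^j\sqrt n+\delta/(8n)$. At the end this is at most $\delta/(4n)$. Outside the two exceptional events, $z$ and $z^*$ lie in the same cube.
\end{proof}

\section{Pfaffians as mixtures of determinants}\label{sec:mix}

Algorithm \ref{alg:fix} does not apply directly to $p_\Omega$. In $\det(I+D(x)\Omega)$ each sign acts on two coordinates, and we need the square root of this determinant. In this section we remove both difficulties for a weak measurement. We first build a larger determinant that agrees with $F_\Omega$ up to a degree $k$, and then keep one random coordinate for each qubit.

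\subsection{A random principal submatrix}

Fix $k\geq1$. Let $W$ be the $k\times k$ companion matrix with first row $W_{1j}=(-1)^{j-1}\binom{1/2}{j}$, ones on the subdiagonal, and zeros elsewhere.

\begin{claim}\label{cl:W}
We have $\norm{W}\leq2$, and $\Tr(W^\ell)=1/2$ for $1\leq \ell\leq k$.
\end{claim}
\begin{proof}
The subdiagonal has norm at most $1$, and so does the first row, since $\sum_{j\geq1}|\binom{1/2}{j}|=1$. The companion form gives $\det(I+\lambda W)=\sum_{j=0}^k\binom{1/2}{j}\lambda^j$, which agrees with $\sqrt{1+\lambda}$ up to degree $k$. Comparing the power series of the logarithms gives the traces.
\end{proof}

Let $M=(D(\mathbf 1)\Omega)\otimes W$, where $\mathbf 1$ is the all ones vector. Its rows and columns are indexed by $[2n]\times[k]$. We divide this set into the $n$ groups $I_i=\{2i-1,2i\}\times[k]$, each of size $2k$.

\begin{defn}\label{def:mix}
Let $0<\gamma\leq 1/(8k)$. Choose $\kappa_i\in I_i$ uniformly and independently for $i\in[n]$. The random matrix $C=C(\Omega,\gamma,k)\in\R^{n\times n}$ has entries $C_{ij}=2k\gamma\,M_{\kappa_i\kappa_j}$.
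\end{defn}

\noindent As $\norm{M}\leq2$, every choice of $\kappa$ gives $\norm{C}\leq1/2$. To multiply $C$ by a vector $v$, place $v_i$ at position $\kappa_i$ of an otherwise zero $2n\times k$ array $V$, compute $2k\gamma\,D(\mathbf 1)\Omega VW^T$, and read off the same positions. This takes $k$ products with $\Omega$ and $O(nk)$ other operations.

\subsection{Accuracy of the mixture}

Consider the polynomial
\begin{equation}\label{eq:G}
G(a)=\det\big(I+(D(a)\Omega)\otimes W\big)=\sum_{Y\subseteq[2n]\times[k]}\det(M_{YY})\prod_i a_i^{|Y\cap I_i|}.
\end{equation}
Let $H(a)$ be its multilinear part, that is, the sum over sets $Y$ that meet each group at most once. Such a set is contained in $\{\kappa_1,\dots,\kappa_n\}$ with probability $(2k)^{-|Y|}$. Expanding $\det(I+C\diag(x))$ in principal minors therefore gives
\begin{equation}\label{eq:H}
\E_\kappa\, q_C(x)=2^{-n}H(\gamma x).
\end{equation}
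The target is $p_{\gamma\Omega}(x)=2^{-n}F_\Omega(\gamma x)$. We compare $H$ with $F_\Omega$ through their low order terms and their zeros.

\begin{lemma}\label{lem:low}
The polynomials $H$ and $F_\Omega$ have the same terms of total degree at most $k$.
\end{lemma}
\begin{proof}
Put $t_\ell(a)=\Tr((D(a)\Omega)^\ell)$, which is homogeneous of degree $\ell$. Near $a=0$, equation \eqref{eq:G} and Claim \ref{cl:basic} give
\[
\log G=\sum_{\ell\geq1}\frac{(-1)^{\ell-1}}{\ell}\,t_\ell\,\Tr(W^\ell),
\qquad
\log F_\Omega=\sum_{\ell\geq1}\frac{(-1)^{\ell-1}}{\ell}\,t_\ell\cdot\frac12 .
\]
By Claim \ref{cl:W} the series agree up to degree $k$, and hence so do $G$ and $F_\Omega$. Taking multilinear parts changes $G$ into $H$ and leaves $F_\Omega$ unchanged.
\end{proof}

\noindent This alone does not bound the error, since exponentially many terms of higher degree differ. The next lemma supplies the missing control.

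\begin{lemma}\label{lem:zero}
If $|a_i|<1/(4k)$ for all $i$, then $H(a)\neq0$.
\end{lemma}
\begin{proof}
Let $G_j$ be obtained from $G$ by deleting the monomials that have degree at least two in one of $a_1,\dots,a_j$. Then $G_0=G$ and $G_n=H$. We show by induction that $G_j$ has no zero with $|a_i|<1/(4k)$ for $i\leq j$ and $|a_i|<1/2$ for $i>j$.

For $j=0$ this holds because $\norm{(D(a)\Omega)\otimes W}<1$. For $j\geq1$, fix all variables other than $a_j$ in their discs. By induction $G_{j-1}$ becomes a polynomial $u_0+u_1a_j+\cdots$ of degree at most $2k$ with no zero in $|a_j|<1/2$. So $u_0\neq0$, and $-u_1/u_0$ is the sum of the reciprocals of at most $2k$ roots, which gives $|u_1/u_0|\leq4k$. Hence $G_j=u_0+u_1a_j$ is nonzero for $|a_j|<1/(4k)$.
\end{proof}

\begin{theorem}\label{thm:mix}
For every covariance matrix $\Omega$, the mixture $\E_\kappa\,q_C$ is within distance $2n2^{-k}$ of $p_{\gamma\Omega}$.
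\end{theorem}
\begin{proof}
Fix $x\in\{\pm1\}^n$. The polynomials $H(\lambda\gamma x)$ and $F_\Omega(\lambda\gamma x)$ in $\lambda$ have degree at most $n$ and constant term $1$. By Lemma \ref{lem:zero} and Claim \ref{cl:basic} they have no zero with $|\lambda|<2$. We may write them as $\prod_{j=1}^n(1-\mu_j\lambda)$ and $\prod_{j=1}^n(1-\nu_j\lambda)$ with $|\mu_j|,|\nu_j|\leq1/2$. By Lemma \ref{lem:low}, $\sum_j\mu_j^\ell=\sum_j\nu_j^\ell$ for $\ell\leq k$. Therefore
\[
\frac{H(\gamma x)}{F_\Omega(\gamma x)}=\exp\Big(\sum_{\ell>k}\frac1\ell\sum_{j=1}^n(\nu_j^\ell-\mu_j^\ell)\Big),
\]
and the exponent has modulus at most $2n2^{-k}$. The ratio is a positive real number by \eqref{eq:H} and Claim \ref{cl:basic}. Thus $\E_\kappa q_C(x)\geq(1-2n2^{-k})\,p_{\gamma\Omega}(x)$ for every $x$, which proves the bound.
\end{proof}

\noindent Choosing $\kappa$ and running Algorithm \ref{alg:fix} with $\rho=1/2$ and error $2^{-k}$ now simulates a weak measurement of all $n$ qubits.

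\begin{corollary}\label{cor:weak}
Let $k\geq\log_2 (2n)$ and $0<\gamma\leq1/(8k)$. Then $p_{\gamma\Omega}$ can be sampled with error $3n2^{-k}$ using $O(k^2)$ products with $\Omega$ and $O(nk^2)$ other operations. The products are with vectors of norm at most $\sqrt n$, and it suffices to compute them with error $2^{-O(k)}$.
\end{corollary}

\section{Sampling matchgate circuits}\label{sec:main}

We now turn weak measurements into a measurement with prescribed readout noise. Each qubit keeps a counter of its reports and stops when the counter reaches $\pm L$, as in a sequential probability ratio test. The threshold determines both the noise in the output and the condition number of the linear systems.

We may assume $\delta/(4n)\leq\eta\leq1/4$. Raising a smaller $\eta$ to $\delta/(4n)$ changes the target by at most $\delta/4$, and a larger $\eta$ is obtained by adding noise to a sample for $\eta=1/4$. Set
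\[
k=\lceil K\log(2n/\delta)\rceil,\quad \zeta=\tfrac12\ln\tfrac{1-\eta}{\eta},\quad L=\lceil8k\zeta\rceil,\quad \theta=\zeta/L,\quad\gamma=\tanh\theta,\quad N=2^{13}k^3,
\]
where $K$ is a large absolute constant. Then $1/2\leq\zeta\leq k$, and so $L\leq8k^2$ and $1/(32k)\leq\gamma\leq1/(8k)$.

\begin{algorithm}[H]
\caption{Gaussian state sampling.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Products with a covariance matrix $\Omega$, readout noise $\eta$, and an error $\delta$.
\ENSURE A sample within distance $\delta$ of $p_{(1-2\eta)\Omega}$.
\STATE Set $s_i=0$ for $i\in[n]$.
\FOR{$N$ rounds}
\STATE Set $b_i=\tanh(\theta s_i)$ for $i\in[n]$.
\STATE Sample $y$ from $p_{\gamma\Omega_b}$ by Corollary \ref{cor:weak}, computing products with $\Omega_b$ from \eqref{eq:tilt}.
\STATE For each $i$ with $|s_i|<L$, set $s_i\leftarrow s_i+y_i$.
\ENDFOR
\STATE Output the signs of $s_1,\dots,s_n$, taking the sign of $0$ to be $+1$.
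\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
The output of Algorithm \ref{alg:main} is within distance $\delta/2$ of $p_{(1-2\eta)\Omega}$.
\end{lemma}
\begin{proof}
Consider a reference experiment that draws a hidden $x\sim p_\Omega$ once. In every round it draws the $y_i$ independently with
\[
\Pr[y_i\mid x]=\frac{1+\gamma x_iy_i}{2}=\frac{e^{\theta x_iy_i}}{2\cosh\theta}
\]
and updates the counters as in step 5. Given the history of the counters, the likelihood of $x$ is proportional to $\prod_ie^{\theta s_ix_i}$, and hence to $\prod_i(1+b_ix_i)$. By Lemma \ref{lem:tilt} the conditional distribution of $x$ is $p_{\Omega_b}$, so that of the next $y$ is $p_{\gamma\Omega_b}$. By Corollary \ref{cor:weak}, the counters of the algorithm and of the experiment can be coupled to agree for $N$ rounds, except with probability $3nN2^{-k}$.

Given $x$, the quantities $x_is_i$ in the experiment are independent random walks with drift $\gamma$, stopped at $\pm L$. The process $e^{-2\theta x_is_i}$ is a bounded martingale. If the walk is run until it stops, optional stopping shows that it ends at $-L$ with probability $1/(1+e^{2\theta L})=\eta$. The signs of the final counters are therefore $x$ with readout noise exactly $\eta$.

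It remains to check that $N$ rounds suffice. If a walk has not stopped, then the sum of its $N$ increments is less than $L\leq N\gamma/2$. By Hoeffding's inequality this has probability at most $e^{-N\gamma^2/8}\leq e^{-k}$. The total error is at most $3nN2^{-k}+ne^{-k}$, which is below $\delta/2$ for large $K$.
\end{proof}

The algorithm makes $O(Nk^2)=O(k^5)$ products with matrices $\Omega_b$. Each requires a linear system in $I+D(b)\Omega$, solved with error $2^{-O(k)}$. The stopping rule guarantees
\[
\norm{D(b)\Omega}\leq\tanh(\theta L)=1-2\eta .
\]
So $O(k/\eta)$ terms of the series $\sum_j(-D(b)\Omega)^j$ are enough. Alternatively, the conjugate gradient method solves a positive definite system of dimension $e$ exactly in at most $e$ steps, each consisting of one product and $O(e)$ other operations \cite{HS52}. Applied to the normal equations, it takes $O(n)$ products with $\Omega=-\Omega^T$. Both methods store $O(1)$ vectors. Using the cheaper one gives the first part of Theorem \ref{thm:intro1}.

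\begin{theorem}[Gaussian state sampling]\label{thm:main}
For every covariance matrix $\Omega$ and $\eta\in[0,1/2]$, the distribution $p_{(1-2\eta)\Omega}$ can be sampled with error $\delta$ by solving $O(\log^5(n/\delta))$ linear systems. In total this takes $O(\min(n,1/\eta)\log^6(n/\delta))$ products with $\Omega$, $O(n)$ further operations per product, and working memory for $O(n\log(n/\delta))$ numbers.
\end{theorem}

\noindent For a matchgate circuit each product takes $O(n+m)$ operations. If the gates form $\Delta\geq1$ layers, each acting on disjoint pairs of Majorana operators, a product also takes parallel time $O(\Delta)$. This gives the second part.

\begin{corollary}
A matchgate circuit with $m$ gates on $n$ qubits and readout noise $\eta$ can be sampled with $\tO((n+m)\min(n,1/\eta))$ operations and $\tO(n)$ working memory. For $\eta>0$, a circuit with $\Delta$ layers can be sampled in parallel time $\tO(\Delta/\eta)$ with $\tO((n+m)/\eta)$ operations.
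\end{corollary}

We close the section with a remark on precision. When the series is used for the linear systems, both the inner and the outer iteration are contractions. Rounding errors are then amplified by at most a polynomial in $n$ and $1/\delta$, and rounding $g$ in Algorithm \ref{alg:fix} is one more error of the kind allowed in Theorem \ref{thm:fix}. Numbers and products with $O(\log(n/\delta))$ bits of precision therefore suffice. For $\eta=0$ this version runs with noise $\delta/(4n)$ and takes $\tO(n/\delta)$ products. In Theorem \ref{thm:main}, exact arithmetic thus serves only to make the dependence on $\delta$ logarithmic.

\section{Classical determinant sampling}\label{sec:det}

We return to subspace states, with covariance matrix \eqref{eq:slater}. With readout noise $\eta>0$ the situation is simple. The target is $q_C$ for $C=(1-2\eta)(I-2XX^T)$, as the two distributions have the same moments. One run of Algorithm \ref{alg:fix} samples it with $O(\eta^{-1}\log(n/\delta))$ products with $X$ and $X^T$. Without noise, the dimension of the subspace bounds the cost.

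\begin{lemma}\label{lem:d}
The determinant distribution of $X$ can be sampled with error $\delta$ using $O(d\log^5(n/\delta))$ products with $X$ and $X^T$, and $O(n)$ further operations per product.
\end{lemma}
\begin{proof}
Let $B=\diag(b)$. For the matrix \eqref{eq:slater} we have $I+D(b)\Omega=(I+B-2BXX^T)\otimes I_2$. The solution of $(I+B-2BXX^T)u=v$ is $u=(I+B)^{-1}(v+2BXw)$, where $w=X^Tu$ satisfies
\[
X^T(I-B)(I+B)^{-1}X\,w=X^T(I+B)^{-1}v .
\]
Since all $|b_i|<1$, this is a positive definite system of dimension $d$. Conjugate gradients solves it in $d$ steps, and Theorem \ref{thm:main} bounds the number of systems.
\end{proof}

\subsection{Many samples from a dense matrix}

A sampler based on elimination modifies its matrix according to the outcomes, so different samples soon work with different matrices. Here the outcomes affect only vectors and diagonal matrices. This allows us to use the following result.

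\begin{claim}[Lotti and Romani \cite{LR83}]\label{cl:rect}
For every $\epsilon>0$ there is an integer $c$ such that a $d\times d$ matrix can be multiplied by a $d\times d^c$ matrix with $O(d^{c+1+\epsilon})$ arithmetic operations.
\end{claim}

\begin{theorem}[Amortized sampling]
For every $\epsilon>0$ there is a constant $c$ with the following properties. Any number $r\geq d^c$ of independent samples from the determinant distribution of $X$, each with error $\delta$, can be generated with $O(r\,nd^{1+\epsilon}\log^5(n/\delta))$ operations. Any number $r\geq n^c$ of such samples from $p_{(1-2\eta)\Omega}$ can be generated with $O(r\,n^{1+\epsilon}\min(n,1/\eta)\log^6(n/\delta))$ operations.
\end{theorem}
\begin{proof}
Run $d^c$ independent copies of the sampler in Lemma \ref{lem:d}. Add dummy products so that all copies request products with $X$ and $X^T$ in the same order. Cut $X$ into $\lceil n/d\rceil$ square blocks, padding with zeros. By Claim \ref{cl:rect}, one request from every copy is served with $O((n/d)\,d^{c+1+\epsilon})$ operations, which is $O(nd^\epsilon)$ per copy. Multiplying by the number of requests, and repeating for $\lceil r/d^c\rceil$ batches, gives the first bound. The second follows in the same way from Theorem \ref{thm:main}, with the square matrix $\Omega$ in place of $X$.
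\end{proof}

\noindent This proves Theorem \ref{thm:intro2}. The result is asymptotic, as the batch size grows when $\epsilon$ decreases. It compares classical sampling with the circuits of \cite{KP22}, and does not exclude quantum algorithms that also share work between samples.

\subsection{Singular value estimation for compound matrices}

Kerenidis and Prakash also asked whether their phase estimation and singular value estimation algorithms for compound matrices can be simulated in polynomial time. We observe that, for a subspace state as input, sampling the estimate is itself determinant sampling. Let $A$ have singular values $\sigma_i$ and an orthogonal matrix $V$ of right singular vectors, and let $V^S$ consist of the columns of $V$ in $S$. The quantum algorithm attaches an estimate of $\prod_{i\in S}\sigma_i$ to each of the orthonormal states $\ket{Col(V^S)}$. By the Cauchy--Binet identity, the coefficient of this state in $\ket{Col(X)}$ is $\det((V^TX)_S)$. A classical algorithm can compute $V$, sample $S$ from the determinant distribution of $V^TX$, and report the product. The same argument applies to phase estimation, with complex eigenvectors and the sampler of \cite{HKPV06}. An exponential speedup for sampling the estimate therefore requires inputs other than explicitly given subspace states.

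\section{A lower bound for Givens circuits}\label{sec:lb}

We finally show that the number of products cannot be reduced. A query returns $Uv$ or $U^Tv$ for an unknown orthogonal matrix $U$ and a vector $v$ chosen adaptively. The target is the determinant distribution of $d$ specified columns of $U$, with readout noise $\eta$. A true sample rarely selects a nearly singular submatrix, and we show that an algorithm with few queries cannot avoid such submatrices equally well. The use of the unexplored part of a random matrix to produce a small singular value follows Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW20}.

\begin{defn}
Let $V$ be an orthogonal $2h\times2h$ matrix and $S\subseteq[2h]$. Write the rows of $V$ in $S$ as $(P\;\;Q)$, where $P$ and $Q$ have $h$ columns each. The set $S$ is bad for $V$ if $|S|\neq h$, or $P$ is singular, or $\norm{P^{-1}Q}_F\geq10^3h$.
\end{defn}

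\begin{lemma}\label{lem:true}
For every $V$, a sample from the determinant distribution of its first $h$ columns is bad with probability at most $10^{-6}$.
\end{lemma}
\begin{proof}
By Cramer's rule, $\det(P)(P^{-1}Q)_{ij}$ is the determinant of $P$ with column $i$ replaced by column $j$ of $Q$. This is a maximal minor of another $h$ orthonormal columns of $V$, so its squares sum to $1$ over all $S$. Hence $\E\,(P^{-1}Q)_{ij}^2\leq1$ and $\E\norm{P^{-1}Q}_F^2\leq h^2$. Markov's inequality gives the bound.
\end{proof}

\begin{lemma}\label{lem:alg}
Let $\mathcal A\subseteq\R^{2h}$ be a subspace of dimension at most $h/2$. Let $V$ be a random orthogonal matrix such that $VO$ has the same distribution as $V$ for every orthogonal $O$ fixing $\mathcal A$ pointwise. Then every fixed $S$ is bad with probability at least $3\cdot10^{-6}$.
\end{lemma}
\begin{proof}
We may assume $|S|=h$. The spaces $E_1=\{u\in\R^h:(u,0)\perp\mathcal A\}$ and $E_2=\{v\in\R^h:(0,v)\perp\mathcal A\}$ have dimensions $e_1,e_2\geq h/2$. Choose uniformly random unit vectors $u\in E_1$ and $v\in E_2$, independently of each other and of $V$. The function $\psi(w)=\det(P(I-uu^T)+wu^T)$ is linear in $w$. Put $\alpha=\psi(Pu)=\det P$ and $\beta=\psi(Qv)$. If $P$ is invertible, the matrix determinant lemma gives $\beta/\alpha=u^TP^{-1}Qv$.

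Multiply $V$ on the right by a rotation in the plane spanned by $(u,0)$ and $(0,v)$. This preserves the distribution of $V$, leaves $P(I-uu^T)$ unchanged, and rotates the pair $(Pu,Qv)$. The distribution of $(\alpha,\beta)$ is therefore rotation invariant, and
\[
\Pr\big[\,|\beta|\geq10^5|\alpha|\,\big]\geq\tfrac2\pi\arctan(10^{-5})\geq5\cdot10^{-6}.
\]
On the other hand, if $S$ is not bad for $V$, the fourth moments of uniform unit vectors give
\[
\E_{u,v}(u^TP^{-1}Qv)^4\leq\frac{9\norm{P^{-1}Q}_F^4}{e_1^2e_2^2}\leq144\cdot10^{12}.
\]
For such $V$, Markov's inequality bounds the probability of $|\beta|\geq10^5|\alpha|$ by $1.44\cdot10^{-6}$. Subtracting proves the lemma.
\end{proof}

\noindent A constant number of independent blocks amplifies the gap between the two lemmas and proves Theorem \ref{thm:intro3}.

\begin{theorem}[Black box lower bound]
For every $\delta<1$ there is $c>0$ such that any randomized algorithm that samples the target with error $\delta$ for every $U$ makes at least $c\min(d,n-d,1/\eta)-1$ queries in the worst case.
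\end{theorem}
\begin{proof}
Let $t$ be a large integer depending only on $\delta$, and put
\[
h=\Big\lfloor\frac1t\min\Big(d,\;n-d,\;\frac{1-\delta}{6\eta}\Big)\Big\rfloor .
\]
It suffices to rule out algorithms with at most $h/2$ queries when $h\geq1$. Take $U=V_1\oplus\dots\oplus V_t\oplus I$, with independent Haar random $2h\times2h$ blocks. Label the coordinates so that the specified columns are the first $h$ of each block and $d-th$ columns of the identity. We test whether the output is bad in at least $2\cdot10^{-6}t$ of the blocks.

In a noiseless sample the blocks are independent, and each is bad with probability at most $10^{-6}$ by Lemma \ref{lem:true}. For large $t$, Hoeffding's inequality shows that the test accepts with probability less than $(1-\delta)/3$. Noise changes a coordinate in some block with probability at most $2th\eta\leq(1-\delta)/3$. The test thus accepts the target with probability less than $2(1-\delta)/3$.

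Now condition on the random choices of the algorithm and on all answers to its queries. This fixes its output. Each query imposes on each block one constraint of the form $V_jv=w$. By induction on the queries, the blocks remain independent, and each is uniform among the orthogonal matrices that satisfy its constraints. Lemma \ref{lem:alg} applies to each block, with $\mathcal A$ spanned by the vectors $v$ in these constraints. For large $t$, the test accepts the output with probability more than $1-(1-\delta)/3$.

The two acceptance probabilities differ by more than $\delta$ on average over $U$. For some $U$ the error of the algorithm therefore exceeds $\delta$.
\end{proof}

\noindent For $d=\lfloor n/2\rfloor$ this matches Theorem \ref{thm:main} up to logarithmic factors. In the black box model, one run of a matchgate circuit with readout noise $\eta$ is thus worth $\widetilde\Theta(\min(n,1/\eta))$ classical applications of its rotations to a vector, in the worst case.

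\end{document}
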